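# RECURSIVE ESTIMATION FOR PARTIALLY OBSERVED KINETIC DIFFUSIONS: OPTIMAL POINTWISE RATES FOR A HÖLDER DRIFT.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary, exponentially mixing kinetic diffusion in $\mathbb R^{2d}$ with constant noise matrix, of which only positions are observed. For smooth damping Hamiltonian systems, Cattiaux, León and Prieur built a recursive drift estimator, based on four positions per unit of time, with rate $n^{-\theta}$ for $\theta<1/4$. With the same number of positions we reach every $\theta<1/2$, and we keep their rates for the invariant density and the diffusion matrix. For a drift of known Hölder smoothness $s>1$, under moment and positivity conditions, our estimator has pointwise risk of order $n^{-s/(2s+2d+2)}$. No deterministic choice of $n$ observation times gives a better minimax rate, even if velocities are observed. When the times are chosen sequentially, a bounded mean number of positions per unit of time gives the rate $n^{-s/(2s+2d)}$ at a given point. This is the minimax rate for a continuous record of length $n$.

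*MSC 2020:* 62G05, 62M05, 62L05, 60H10, 60F05.

*Keywords:* kinetic diffusion, recursive estimation, partial observations, minimax rate, sequential sampling.

## 1. INTRODUCTION.

Consider the solution $Z_t=(X_t,Y_t)\in\mathbb R^{2d}$ of
$$dX_t=Y_t\,dt,\qquad dY_t=b(X_t,Y_t)\,dt+\sigma\,dW_t, \tag{1.1}$$
where $W$ is a $d$-dimensional Brownian motion and $\sigma$ is a constant symmetric positive definite matrix. The main example is the damping Hamiltonian system, for which $b(x,y)=-c(x,y)y-\nabla V(x)$; see Wu (2001). We work in the stationary regime, with invariant law $\mu$ and invariant density $p$. A point $z_0=(x_0,y_0)$ is fixed. We want to estimate $p(z_0)$, $b(z_0)$ and $a=\sigma^2$ without observing the velocity $Y$.

Cattiaux, León and Prieur (2015), cited below as CLP, proposed recursive estimators based on the four positions $X_i,X_{i+h_i},X_{i+2h_i},X_{i+3h_i}$, $i\le n$. We call such a group a *burst*. For smooth coefficients they obtained confidence intervals of size $n^{-\theta_p}$ with $\theta_p<1/2$ for the density, $n^{-\theta_b}$ with $\theta_b<1/4$ for the drift, and $n^{-1/2}$ for $a$. The barrier $1/4$ comes from the condition $h_n\ll n^{-1/2}$, which makes the error on the velocity negligible.

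We use much longer bursts and cancel the resulting bias. For a burst starting at time $t$, put
$$U(t,h)=\Big(X_t,\frac{X_{t+h}-X_t}{h}\Big),\qquad R(t,h)=\frac{X_{t+3h}-2X_{t+2h}+X_{t+h}}{h^2}. \tag{1.2}$$
These are the statistics of CLP. Fix $\beta\in(0,1)$ and set
$$h_i=\tfrac14\,i^{-\beta},\qquad U_i=U(i,h_i),\qquad R_i=R(i,h_i).$$
Let $K\ge0$ be smooth, with integral $1$ and compact support in the open unit ball of $\mathbb R^{2d}$. The bandwidth is tied to the step:
$$K_h(z)=h^{-d}K\big((z-z_0)/\sqrt h\big).$$
With this choice, the errors due to smoothing, discretization and the missing velocity have a common expansion in powers of $\sqrt h$. Since $h_i$ varies with $i$, a signed weighting of the past removes the first terms of this expansion.

Let $s>1$ be the smoothness of $b$, and let $m$ be the largest integer strictly less than $s$. Put $e_k=1+\beta(m+1)-k\beta/2$, and let $w(t)=\sum_{k=0}^{m+1}w_kt^{e_k}$ be determined by
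$$\int_0^1w(t)\,dt=1,\qquad \int_0^1w(t)\,t^{-l\beta/2}\,dt=0\quad(1\le l\le m+1). \tag{1.3}$$
This linear system has a unique solution, because its matrix is the Gram matrix of the functions $t^{-k\beta/2}$ in $\mathbb L^2([0,1],t^{e_0}dt)$. For any sequence $(\xi_i)$, write
$$\langle\xi_i\rangle_n=\frac1n\sum_{i=1}^nw(i/n)\,\xi_i .$$
Our estimators are
$$\hat p_n=\langle K_{h_i}(U_i)\rangle_n,\qquad \hat b_n=\frac{\langle K_{h_i}(U_i)R_i\rangle_n}{\hat p_n},\qquad \hat a_n=\frac{\langle\frac32h_i\,\psi(U_i)R_iR_i^\top\rangle_n}{\langle\psi(U_i)\rangle_n}. \tag{1.4}$$
Here $\psi\ge0$ is smooth, with $\psi(z_0)>0$ and compact support in $\{|z-z_0|<1/8\}$. A ratio with zero denominator is set to $0$.

These estimators are recursive. Indeed $\langle\xi_i\rangle_n=\sum_kw_kA_n^{(k)}$, where
$$A_0^{(k)}=0,\qquad A_n^{(k)}=\Big(\frac{n-1}{n}\Big)^{1+e_k}A_{n-1}^{(k)}+\frac{\xi_n}{n}.$$

Section 2 gives the assumptions and two local estimates. Section 3 studies $\hat p_n$ and $\hat b_n$, and Section 4 introduces sequential observation times. Section 5 contains the lower bounds and a comparison with earlier work. Section 6 deals with $\hat a_n$.

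Our results are the following. The hypothesis $\mathcal H(s,M)$ is stated in Section 2.

* **Smooth coefficients.** Assume Hypothesis $\mathcal H_1$ of CLP. Given $0<\theta<1/2$, take $\beta<(1-2\theta)/(d+1)$ and $s>1/\beta$. The three estimators (1.4), computed from the same bursts, are asymptotically normal. Their errors are of order at most $n^{-\theta}$ for the density *and the drift*, and $n^{-1/2}$ for $a$ (Theorems 3.4, 3.5 and 6.1).
* **Deterministic times.** Under $\mathcal H(s,M)$ and with $\beta=1/(s+d+1)$, the pointwise risk of $\hat b_n$ is $O(n^{-s/(2s+2d+2)})$. For large $M$, this is the minimax rate among all deterministic choices of $n$ times, on any horizon (Theorems 3.5 and 5.1).
* **Sequential times.** Under $\mathcal H(s,M)$, a sampling rule aimed at $z_0$ reads on average $O(n)$ positions up to time $n+1$ and gives the risk $O(n^{-s/(2s+2d)})$. For large $M$, observing the whole path of $Z$ up to that time gives no better minimax rate (Theorems 4.1 and 5.1).

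## 2. The model and its properties.

Let $B_r$ be the open ball of radius $r$ centred at $z_0$. For $r>0$, let $k$ be the largest integer strictly less than $r$. The $C^r$ norm is the sum of the sup norms of the derivatives of order at most $k$ and of the $(r-k)$-Hölder seminorms of those of order $k$. We put $C^0=\mathbb L^\infty$.

**Hypothesis $\mathcal H(s,M)$**, for $s>1$ and $M\ge1$:

(i) $b$ is locally Lipschitz, $\|b\|_{C^s(B_1)}\le M$, and $M^{-1}Id\le a\le M\,Id$.

(ii) Equation (1.1) does not explode and has an invariant probability $\mu$ such that $\big\||y|+|b|\big\|_{\mathbb L^q(\mu)}\le Mq^M$ for all $q\ge1$.

(iii) The stationary process is $\alpha$-mixing, with $\alpha(t)\le Me^{-t/M}$.

(iv) $p(z_0)\ge1/M$, where $p$ is the continuous density of $\mu$ near $z_0$ given by Lemma 2.4.

Hypothesis $\mathcal H_1$ of CLP concerns $b=-cy-\nabla V$ with $c$ and $V$ smooth. It requires that $V$ be bounded below with $\liminf_{|x|\to\infty}x\cdot\nabla V(x)/|x|>0$, and that $c$ be bounded with uniformly positive symmetric part for large $|x|$. The derivatives of $V$ up to order three and of $c$ up to order two must grow at most polynomially.

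Under $\mathcal H_1$ there is no explosion, $\mu$ has an exponential moment and a smooth positive density, and the mixing is exponential; see Wu (2001) and CLP, Section 2. Hence, for every $z_0$ and every $s>1$, $\mathcal H_1$ implies $\mathcal H(s,M)$ for some $M$.

Except in Section 5.1, $\mathcal H(s,M)$ is assumed throughout, and $Z$ is stationary unless stated otherwise. The natural filtration is $(\mathcal F_t)$. Constants $C$, and those implied by $O(\cdot)$, depend only on $d,s,M,z_0,\beta,K,\psi$ and on their subscripts. We often assume $h\le h_0$ for a small constant $h_0\le1/64$. This excludes a bounded number of indices $i$, for which our bounds hold trivially after enlarging $C$.

We record three elementary facts. First, let $\mathrm{osc}(I)=\sup_{t,t'\in I}|Z_t-Z_{t'}|$. By (ii), for $v\le1$ and $q\ge1$,
$$\|\mathrm{osc}[t,t+v]\|_q\le C_q\sqrt v,\qquad \mathbb P(\mathrm{osc}[t,t+v]>1/8)\le C_qv^q . \tag{2.1}$$
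Note also that $|U(t,h)-Z_t|\le\mathrm{osc}[t,t+h]$.

Second, let $(\Lambda_i)$ be i.i.d. and independent of $Z$, and let $\xi_i$ be a function of $\Lambda_i$ and of the path on $[i,i+1]$. Then, for $r>2$,
$$\mathrm{Var}\Big(\sum_{i\le n}\xi_i\Big)\le C_r\,n\max_{i\le n}\|\xi_i\|_r^2 . \tag{2.2}$$
Indeed, for $i<j$ we integrate out $\Lambda_i,\Lambda_j$ and apply Davydov's inequality, which gives $|\mathrm{Cov}(\xi_i,\xi_j)|\le8\,\alpha(j-i-1)^{1-2/r}\|\xi_i\|_r\|\xi_j\|_r$; see Doukhan (1994).

Third, with $\lambda(r)=(1-|r-2|)_+$, Fubini's theorem gives
$$R(t,h)=\bar b+h^{-1/2}\sigma G,\qquad \bar b=\int_1^3\lambda(r)b(Z_{t+rh})\,dr,\qquad G=h^{-1/2}\int\lambda\Big(\frac{r-t}h\Big)dW_r . \tag{2.3}$$
The vector $G$ has law $\mathcal N(0,\frac23Id)$ and is independent of $\mathcal F_{t+h}$, hence of $U(t,h)$.

The next lemma shows that no regularity assumption on $p$ is needed. Bounds close to (a) are in Cattiaux et al. (2014-a) and in Delattre, Gloter and Yoshida (2022).

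**Lemma 2.4.** *(a) For any initial law and any $t>0$, the law of $Z_t$ has on $B_{3/4}$ a density bounded by $C(t\wedge1)^{-2d}$.*

*(b) $\|p\|_{C^s(B_{1/2})}\le C$.*

*Proof.* Let $S_t(x,y)=(x+ty,y)$, and let $g_t(x,y)=t^{-2d}g_1(t^{-3/2}x,t^{-1/2}y)$ be the Gaussian density of $(\sigma\int_0^tW_r\,dr,\sigma W_t)$. For $b=0$ the semigroup is $T_tf(z)=\int g_t(z'-S_tz)f(z')\,dz'$. The same formula gives $\nabla_yT_tf$, with $g_t$ replaced by
$$k_t(x,y)=-(t\nabla_x+\nabla_y)g_t(x,y)=t^{-1/2-2d}k_1(t^{-3/2}x,t^{-1/2}y).$$

Let $\nu_t$ be the law of $Z_t$, $L$ the generator of (1.1), and $\chi\in C_c^\infty(B_1)$. Apply Itô's formula to $\chi(Z_r)T_{t-r}f(Z_r)$ on $[t-v,t]$, for $f\in C_c^\infty$. This gives
$$\chi\nu_t=g_v*S_v(\chi\nu_{t-v})+\int_0^v\Big[g_u*S_u\big((L\chi)\nu_{t-u}\big)+k_u*S_u\big((\chi b+a\nabla_y\chi)\nu_{t-u}\big)\Big]du, \tag{2.5}$$
where $S_u$ acts by push-forward. This action preserves the $\mathbb L^r(dz)$ norms, and it is bounded on each $C^r$ uniformly in $u\le1$.

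(a) Put $1/r_j=1-j/(8d)$ for $0\le j\le8d$, and $v=(t\wedge1)/(8d)$. By Young's inequality, convolution with $g_u$ maps $\mathbb L^{r_j}$ into $\mathbb L^{r_{j+1}}$ with norm at most $Cu^{-1/4}$. For $k_u$ the norm is at most $Cu^{-3/4}$. When $j=0$, $\mathbb L^1$ may be replaced by finite measures.

Choose strictly decreasing concentric balls $B^{(j)}$ from $B_1$ to $B_{3/4}$. Use (2.5) with $\chi$ supported in $B^{(j)}$ and equal to $1$ on $B^{(j+1)}$. By induction,
$$\sup_{t'\ge jv}\|\nu_{t'}\|_{\mathbb L^{r_j}(B^{(j)})}\le Cv^{-j/4}.$$
The case $j=8d$ is (a).

(b) Take $\nu_t=\mu$, $v=1$ and $\gamma=s/\lceil4s\rceil\le1/4$. We have $\|k_u\|_1\le Cu^{-1/2}$ and $\|\nabla k_u\|_1\le Cu^{-2}$. Interpolation between $C^r$ and $C^{r+1}$ gives
$$\|k_u*f\|_{C^{r+\gamma}}\le Cu^{-1/2-3\gamma/2}\|f\|_{C^r}\le Cu^{-7/8}\|f\|_{C^r},$$
and the same bound holds for $g_u$. The multipliers in (2.5) belong to $C^s$. So a $C^r$ bound for $p$ on a ball, with $r\le s$, gives a $C^{r+\gamma}$ bound on any smaller concentric ball. Start from (a) and iterate $\lceil4s\rceil$ times. □

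Fix a smooth cutoff supported in $B_1$ and equal to $1$ on $B_{3/4}$, and let $\tilde b$ be its product with $b$. A tilde refers to the solution of (1.1) with drift $\tilde b$, driven by the same $W$. The two solutions coincide until they leave $B_{3/4}$.

**Lemma 2.6.** *Let $0\le u\le1$ and $h\le h_0$. Suppose that the law of $Z_0$, not necessarily $\mu$, has on $B_{1/2}$ a density bounded by $\Theta$. Let $\mathcal G$ be the event that $Z$ stays in $B_{1/2}$ during $[0,u+h]$. For every Borel set $A$ and every functional $F\ge0$ of $W$,*
$$\mathbb E\big[F\,\mathbf 1_{\mathcal G}\,\mathbf 1_{\{U(u,h)\in A\}}\big]\le C\,\Theta\,|A|\,\mathbb EF .$$

*Proof.* Fix the path of $W$. The difference $\Delta_t$ between the solutions $\tilde Z$ started at $z$ and at $z'$ satisfies $|\dot\Delta_t|\le C|\Delta_t|$. Hence $|\Delta_u|\ge|z-z'|/C$, and the corresponding values of $\tilde U(u,h)$ differ by $\Delta_u+O(h|\Delta_u|)$.

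For small $h_0$, the map $z\mapsto\tilde U(u,h)$ is therefore injective, with a $C$-Lipschitz inverse. The preimage of $A$ has measure at most $C|A|$. We conclude because $U=\tilde U$ on $\mathcal G$ and $Z_0$ is independent of $W$. □

Together with (2.1), this gives in the stationary regime, for $A\subset B_{1/8}$ and $q,r\ge1$,
$$\mathbb P(U(t,h)\in A)\le C|A|+C_qh^q,\qquad \mathbb E\big[K_h(U(t,h))^r\big]\le C_rh^{-d(r-1)} . \tag{2.7}$$

## 3. Estimation of the invariant density and of the drift: deterministic observation times.

### 3.1. The bias.

**Lemma 3.1.** *Write $U=U(0,h)$ and $R=R(0,h)$. There are coefficients $c_k,c_k'$, independent of $h$ and bounded by $C$, such that*
$$\mathbb E K_h(U)=p(z_0)+\sum_{k=1}^mc_kh^{k/2}+O(h^{s/2}),$$
$$\mathbb E[K_h(U)R]=\mathbb E[K_h(U)\bar b]=p(z_0)b(z_0)+\sum_{k=1}^mc'_kh^{k/2}+O(h^{s/2}).$$

*Proof.* We may replace $R$ by $\bar b$, by (2.3). We prove the second expansion; for the first, omit the factor $\bar b$. Put $\delta=\sqrt h$.

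*First step: localization.* Let $\chi\in C_c^\infty(B_{1/2})$ be equal to $1$ on $B_{1/4}$. On the event $\{\mathrm{osc}[0,3h]\le1/8\}$,
$$K_h(U)\bar b=\chi(Z_0)K_h(\tilde U)\int\lambda(r)\tilde b(\tilde Z_{rh})\,dr .$$
Indeed, both sides vanish if $Z_0\notin B_{1/2}$. Otherwise $Z=\tilde Z$ on $[0,3h]$, and $U\in B_{1/8}$ implies $\chi(Z_0)=1$. Both sides have $\mathbb L^2$ norm $O(h^{-d})$. By (2.1), their expectations differ by $O(h^q)$ for every $q$.

*Second step: rescaling.* Let $z=(x,y)\in B_{1/2}$ and start $\tilde Z$ at $z+\delta\zeta_0$. Write $\tilde Z_{ht}=z+\delta\zeta_t$ and $\zeta_t=(\xi_t,\eta_t)$. For $t\le3$,
$$\xi_t=\xi_0+\delta ty+\delta^2\int_0^t\eta_r\,dr,\qquad \eta_t=\eta_0+\sigma W'_t+\delta\int_0^t\tilde b(z+\delta\zeta_r)\,dr . \tag{3.2}$$
Here $W'$ is a Brownian motion. Since only expectations matter, we take the same $W'$ for all $\delta$. Put $W^*=\sup_{t\le3}|W'_t|$ and $\rho=1+|\zeta_0|+W^*$.

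Call a quantity $F(\delta)$, which may also depend on $z,\zeta_0,W'$ and $t$, *regular* if
$$F(\delta)=\sum_{k=0}^mF_k\delta^k+\delta^sF_*(\delta),\qquad |F_k|+|F_*(\delta)|\le C\rho^C,$$
with $F_k$ independent of $\delta$. Sums, products and time integrals of regular quantities are regular, since $m+1\ge s$. If $F$ is regular and $\|f\|_{C^s(\mathbb R^{2d})}\le C$, then $f(F)$ is regular. This follows from Taylor's formula at $F_0$, because $|F(\delta)-F_0|\le C\rho^C\delta$.

It follows that the Picard iterates of (3.2), started from the constant path $\zeta_0$, are regular. The Picard map is $C\delta^2$-Lipschitz in the sup norm, and $\sup_t|\zeta_t-\zeta_0|\le C\rho$. The iterate of order $m+1$ is thus within $C\rho\,\delta^{s}$ of $\zeta$. Hence $\zeta_t$ is regular.

*Third step: integration.* Take $z=z_0$. After a change of variables, the localized expectation equals
$$\mathbb E\int(\chi p)(z_0+\delta\zeta_0)\;K\Big(\xi_0,\int_0^1\eta_r\,dr\Big)\Big(\int\lambda(r)\tilde b(z_0+\delta\zeta_r)\,dr\Big)\,d\zeta_0 .$$
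The integrand is regular, by Lemma 2.4(b). For every $\delta$ it vanishes outside $\{|\zeta_0|\le C(1+W^*)\}$. We may therefore integrate its expansion term by term. The constant term is
$$p(z_0)b(z_0)\,\mathbb E\int K\Big(\xi_0,\eta_0+\sigma\int_0^1W'_r\,dr\Big)d\zeta_0=p(z_0)b(z_0).\qquad\square$$

The weights remove the intermediate terms. Let $f(h)=\sum_{k=0}^{m+1}f_kh^{k/2}+O(h^{r/2})$, with bounded coefficients and $0\le r\le m+2$. Then
$$|w(i/n)|\,h_i^{r/2}\le Ch_n^{r/2}\quad(i\le n),\qquad \langle f(h_i)\rangle_n=f_0+O\big(h_n^{r/2}+1/n\big). \tag{3.3}$$
The first bound holds because $h_i=h_n(i/n)^{-\beta}$ and $|w(t)|\le Ct^{\beta(m+2)/2}$. For the second, the integrands in (1.3) are Lipschitz on $[0,1]$, so their Riemann sums have error $O(1/n)$.

We write $\Sigma_k=\int_0^1w(t)^2t^{k\beta}dt$. Applied to the kernel $K^2/\int K^2$, Lemma 3.1 also shows that
$$h^d\,\mathbb E[K_h(U)^2]\to p(z_0)\int K^2\qquad\text{as }h\to0 .$$

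### 3.2. Invariant density.

**Theorem 3.4.** *Assume $\mathcal H(s,M)$ and $\frac1{s+d}<\beta<\frac1d$. In the stationary regime,*
$$\sqrt{nh_n^d}\,\big(\hat p_n-p(z_0)\big)\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\ \Sigma_d\,p(z_0)\int K^2\Big).$$

*Proof.* By Lemma 3.1 and (3.3), the bias is $O(h_n^{s/2}+1/n)$, which is negligible. Put $P_i=K_{h_i}(U_i)$ and
$$\xi_{ni}=\sqrt{h_n^d/n}\;w(i/n)(P_i-\mathbb EP_i).$$
Then $|\xi_{ni}|\le Cn^{-(1-\beta d)/2}$, $\mathbb E\xi_{ni}^2\le C/n$, and $\sum_i\mathbb E\xi_{ni}^2$ converges to the announced variance.

Let $i<j\le n$. Given $\mathcal F_{i+1/4}$, the variable $Z_j$ has a density bounded by $C$ on $B_{1/2}$, by Lemma 2.4(a). Lemma 2.6 gives
$$\mathbb E[P_iP_j]\le C\,\mathbb EP_i+Ch_j^{-2d}\,\mathbb P(\mathrm{osc}[j,j+h_j]>1/8)\le C .$$
With mixing, we obtain $|\mathrm{Cov}(P_i,P_j)|\le C\min(1,h_n^{-2d}e^{-(j-i)/M})$. Hence
$$\sum_{i\ne j}|\mathrm{Cov}(\xi_{ni},\xi_{nj})|\le Ch_n^d\log n\to0 .$$

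Split $\{1,\dots,n\}$ into blocks of length $\lceil\log^3n\rceil$, separated by gaps of length $\lceil\log^2n\rceil$. By the bounds above, the sum over the gaps tends to $0$ in $\mathbb L^2$, and the sum of the variances of the blocks tends to the announced variance.

By repeated use of the covariance inequality for bounded variables, replacing the blocks by independent copies changes the characteristic function by at most $Cn\,\alpha(\log^2n-1)\to0$. The block sums tend to $0$ uniformly, so Lindeberg's theorem applies. □

### 3.3. Drift term.

**Theorem 3.5.** *Assume $\mathcal H(s,M)$ and the stationary regime.*

*(a) If $\frac1{s+d+1}<\beta<\frac1{d+1}$, then*
$$\sqrt{nh_n^{d+1}}\,\big(\hat b_n-b(z_0)\big)\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\ \frac{2\,\Sigma_{d+1}\int K^2}{3\,p(z_0)}\;a\Big).$$

*(b) If $\beta=\frac1{s+d+1}$, then, uniformly over the models satisfying $\mathcal H(s,M)$,*
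$$\mathbb E\big[|\hat b_n-b(z_0)|\wedge1\big]\le Cn^{-s/(2s+2d+2)} .$$

**Remark 3.6.** Under $\mathcal H_1$ every $s$ is allowed, so $\beta$ may be arbitrarily small. The exponent $(1-\beta(d+1))/2$ then approaches $1/2$. In CLP it stays below $1/4$, and their choice of parameters with observed velocities approaches $1/3$. ♢

We prove a more general statement, which will be used again in Section 4. Let either $N_i=1$ for all $i$, or $N_i=\lfloor1/(3h_i)\rfloor$ for all $i$. Consider the bursts of step $h_i$ starting at
$$t_{ij}=i+3jh_i,\qquad0\le j<N_i .$$
Denote the quantities (1.2) and (2.3) for these bursts by $U_{ij},R_{ij},\bar b_{ij},G_{ij}$. Let $(\Lambda_i)$ be as in (2.2), and let $\omega_{ij}\ge0$ be a function of $\Lambda_i$ and of the path on $[i,t_{ij}]$. Put $\kappa_{ij}=\omega_{ij}K_{h_i}(U_{ij})$, and assume that
$$\mathbb E[\omega_{ij}\mid Z]=1,\qquad \mathbb E\kappa_{ij}^r\le C_rh_i^{-d(r-1)}\quad\text{for all }r\ge1 . \tag{3.7}$$
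Define $v_n=1/(nN_nh_n^{d+1})$ and
$$p_n^*=\Big\langle\frac1{N_i}\sum_j\kappa_{ij}\Big\rangle_n,\qquad b_n^*=\frac1{p_n^*}\Big\langle\frac1{N_i}\sum_j\kappa_{ij}R_{ij}\Big\rangle_n,$$
$$c_{ij}=\frac{w(i/n)\,\kappa_{ij}}{nN_i\sqrt{h_i}},\qquad V_n=\frac23\sum_{i\le n}\sum_jc_{ij}^2 .$$

**Proposition 3.8.** *Under (3.7),*
$$\mathbb E\big[|b_n^*-b(z_0)|\wedge1\big]\le C\Big(h_n^{s/2}+\sqrt{v_n}+\frac1{nh_n^{d+1/2}}\Big).$$
*If moreover $v_n\to0$ and $h_n^s=o(v_n)$, then $\mathbb EV_n\asymp v_n$ for large $n$, $V_n/\mathbb EV_n\to1$ and $p_n^*\to p(z_0)$ in probability, and*
$$p_n^*\,V_n^{-1/2}\big(b_n^*-b(z_0)\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,a).$$

*Proof.* By (2.3), when $p_n^*\neq0$,
$$p_n^*\big(b_n^*-b(z_0)\big)=\langle T_i\rangle_n+\mathcal M_n,$$
where
$$T_i=\frac1{N_i}\sum_j\kappa_{ij}\big(\bar b_{ij}-b(z_0)\big),\qquad \mathcal M_n=\sum_{i\le n}\sum_jc_{ij}\,\sigma G_{ij}.$$

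*First step: the denominator.* By (3.7), Lemma 3.1 and (3.3), we have $\mathbb Ep_n^*=p(z_0)+O(h_n^{s/2}+1/n)$. By (2.2) with $r$ close to $2$, we have $\mathrm{Var}(p_n^*)\le C_\eta/(nh_n^{d+\eta})$ for every $\eta>0$.

*Second step: the term $\langle T_i\rangle_n$.* For the same reasons, its mean is $O(h_n^{s/2}+1/n)$. Let $o_{ij}=\mathrm{osc}[t_{ij},t_{ij}+3h_i]$. Where $\kappa_{ij}\ne0$,
$$|\bar b_{ij}-b(z_0)|\le C(\sqrt{h_i}+o_{ij})+(|\bar b_{ij}|+M)\mathbf 1_{\{o_{ij}>1/8\}} .$$
The right side has $\mathbb L^q$ norm at most $C_q\sqrt{h_i}$. For $2<r<r'$ with $r'$ close to $2$, Hölder's inequality gives
$$\|T_i\|_r^2\le Ch_i\max_j\|\kappa_{ij}\|_{r'}^2\le Ch_i^{1/2-d}.$$
By (2.2) and $N_nh_n\le1$, the variance of $\langle T_i\rangle_n$ is at most $C\sqrt{h_n}\,v_n$.

*Third step: the risk.* The coefficient $c_{ij}$ is determined by $\Lambda_i$ and $\mathcal F_{t_{ij}+h_i}$, and $G_{ij}$ is independent of $(\Lambda_k)_k$ and of this $\sigma$-field. In lexicographic order, $\mathcal M_n$ is thus a sum of martingale differences with bracket $V_na$. By (3.7), $\mathbb EV_n\le Cv_n$. Moreover,
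$$|b_n^*-b(z_0)|\wedge1\le2M\big|\langle T_i\rangle_n+\mathcal M_n\big|+\mathbf 1_{\{p_n^*<1/(2M)\}} .$$
The risk bound follows from the first two steps, Chebyshev's inequality and $v_n\ge1/n$.

*Fourth step: the limit law.* By Jensen's inequality, $\mathbb E\kappa_{ij}^2\ge\mathbb E[K_{h_i}(U_{ij})^2]\ge h_i^{-d}/C$ for large $i$. Hence $\mathbb EV_n\asymp v_n$.

For $r$ close to $2$ we have $\|\kappa_{ij}^2\|_r^2\le C_\eta h_i^{-3d-\eta}$. Also $N_ih_i\ge N_nh_n/2$ for $i\le n$. Thus (2.2) and (3.7) give
$$\frac{\mathrm{Var}(V_n)}{v_n^2}\le\frac{C_\eta}{nh_n^{d+\eta}},\qquad \frac1{v_n^2}\sum_{i,j}\mathbb Ec_{ij}^4\le\frac C{nh_n^d}.$$
Since $v_n\to0$ implies $\beta d<1$, both bounds tend to $0$ for small $\eta$, and so does $\mathrm{Var}(p_n^*)$.

The martingale $\mathcal M_n/\sqrt{\mathbb EV_n}$ therefore satisfies Lyapunov's condition, and its bracket converges in probability to $a$. It converges in law to $\mathcal N(0,a)$ by the martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1). By the second step, $\langle T_i\rangle_n/\sqrt{v_n}\to0$ in probability. □

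*Proof of Theorem 3.5.* Take $N_i=1$ and $\omega_{i0}=1$. Then (3.7) follows from (2.7), and $b_n^*=\hat b_n$. For (a), the conditions on $\beta$ say that $v_n\to0$ and $h_n^s=o(v_n)$, and
$$\frac{\mathbb EV_n}{v_n}=\frac2{3n}\sum_{i\le n}w(i/n)^2(i/n)^{\beta(d+1)}\,h_i^d\,\mathbb E[K_{h_i}(U_i)^2]\to\frac23\,\Sigma_{d+1}\,p(z_0)\int K^2 .$$
For (b), we have $v_n\asymp h_n^s\asymp n^{-s/(s+d+1)}$ and $1/(nh_n^{d+1/2})\le v_n$. □

## 4. Estimation of the drift: sequential observation times.

Take now $N_i=\lfloor1/(3h_i)\rfloor$. Reading all these bursts would require an unbounded number of positions per unit of time. Most of them are useless, because the process is far from $z_0$. We skip them by a random rule, and divide each burst that is read by its conditional probability of being read.

We describe the rule on $[i,i+1]$, dropping the index $i$. For $1\le j<N$, let $2^k$ be the largest power of $2$ dividing $j$. The *parent* of $j$ is $j^-=j-2^k$, and $u_j=t_j-t_{j^-}=3h2^k$. For $3h\le u\le1$, put
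$$\varepsilon(u)=\sqrt u+\sqrt{h/u},\qquad D_u(x,y)=\varepsilon(u)^{1/4}\max\Big\{\frac{|x-x_0|\wedge1}{\sqrt h+u},\ \frac{|y-y_0|\wedge1}{\sqrt u}\Big\}.$$
A large value of $D_u(z)$ indicates that the process, started at $z$, is unlikely to be near $z_0$ after time $u$. Define
$$\ell_0=1,\qquad \ell_j=\max\big\{\ell_{j^-},\,D_{u_j}(U_{j^-})\big\}.$$

At time $i$, draw independently of everything else a variable $\Lambda$ with $\mathbb P(\Lambda\ge\ell)=\ell^{-(2d+3)}$ for $\ell\ge1$. **Burst $j$ is read if and only if $\ell_j\le\Lambda$**, and its weight is
$$\omega_j=\ell_j^{\,2d+3}\,\mathbf 1_{\{\ell_j\le\Lambda\}} .$$
If $j^-$ is not read, then neither is $j$. If $j^-$ is read, then $\ell_j$ is known before time $t_j$. So the rule uses only positions already observed. Let $p_n^*$, $b_n^*$ and $V_n$ be built from these weights as in Section 3.3.

**Theorem 4.1.** *Assume $\mathcal H(s,M)$ and the stationary regime.*

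*(a) For every $i$, the expected number of positions read in $[i,i+1]$ is at most $C$.*

*(b) If $\beta=\frac1{s+d}$, then, uniformly over the models satisfying $\mathcal H(s,M)$,*
$$\mathbb E\big[|b_n^*-b(z_0)|\wedge1\big]\le Cn^{-s/(2s+2d)} .$$

*(c) If $\frac1{s+d}<\beta<\frac1d$, then $V_n$ is of exact order $1/(nh_n^d)$ in probability, and*
$$p_n^*\,V_n^{-1/2}\big(b_n^*-b(z_0)\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,a).$$

**Remark 4.2.** The rule does not use $b$, $\sigma$ or $M$. The estimator is still recursive, and so is $V_n$, because $w^2$ is a finite sum of powers. Besides the running sums, one stores the ancestors of the current burst, whose number is $O(\log n)$. Burst $0$ is always read, so the estimators (1.4) remain available. ♢

*Proof.* Let $\mathcal U=\{3h2^k:k\ge0\}\cap(0,1]$. Summing two geometric series, we get
$$\sum_{u\in\mathcal U}\varepsilon(u)^\gamma\le C_\gamma\qquad\text{for every }\gamma>0 . \tag{4.3}$$
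Note that $\sqrt u\le\varepsilon(u)\le2$ and $\sqrt h+u=\sqrt u\,\varepsilon(u)$.

*First step: the number of observations.* We claim that for $\ell\ge1$ and $u\in\mathcal U$,
$$\mathbb P\big(D_u(U(0,h))\le\ell\big)\le C\ell^{2d+2}\,u\,\varepsilon(u)^{1/2}.$$
If $\ell u^{3/8}>1/24$, this follows from $1\le(24\ell)^4u^{3/2}$.

Otherwise $\{D_u\le\ell\}$ is the product of two balls, of radii $\ell\sqrt u\,\varepsilon(u)^{3/4}\le1/12$ and $\ell\sqrt u\,\varepsilon(u)^{-1/4}\le1/24$. This set lies in $B_{1/8}$ and has volume $C\ell^{2d}(u\,\varepsilon(u)^{1/2})^d$. The claim then follows from (2.7), since $h^2\le u\,\varepsilon(u)^{1/2}$.

A burst $j\ge1$ is read only if $D_{u_j}(U_{j^-})\le\Lambda$, and at most $1/u$ indices $j$ satisfy $u_j=u$. The expected number of bursts read is therefore at most
$$1+C\,\mathbb E[\Lambda^{2d+2}]\sum_{u\in\mathcal U}\varepsilon(u)^{1/2}\le C .$$
This proves (a).

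*Second step: the past of a burst close to $z_0$.* Let $u\in\mathcal U$, $u\le v\le\min(2u,1)$, and $A=\{U(v,h)\in B_{\sqrt h}\}$. We show that for $q\ge1$,
$$\mathbb E\big[D_u(U(0,h))^q\,\mathbf 1_A\big]\le C_q\,h^d\,\varepsilon(u)^{q/4}. \tag{4.4}$$

Let $\mathcal G$ be the event that $Z$ stays in $B_{1/2}$ during $[0,v+h]$, and let $W^*=\sup_{t\le3u}|W_t|$. On $A\cap\mathcal G$ we have $|X_0-x_0|\le\sqrt h+Cu$. On the same event, the second component of $U(0,h)$ is within $\sqrt h+C(u+W^*)$ of $y_0$. Hence
$$D_u(U(0,h))\le C\varepsilon(u)^{1/4}\big(1+W^*/\sqrt u\big)\qquad\text{on }A\cap\mathcal G .$$
By Lemma 2.6, the contribution of $\mathcal G$ satisfies (4.4).

Since $D_u\le\varepsilon(u)^{1/4}/u$ everywhere, it remains to prove that $\mathbb P(A\setminus\mathcal G)\le C_qh^du^q$. Let $E=\{\mathrm{osc}[v,v+h]\le1/8\}$. By (2.1), $\mathbb P(E^c)\le C_qh^{d+q}$, which is small enough.

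On $A\cap E$ we have $Z_v\in B_{1/4}$, and $Z$ stays in $B_{1/2}$ during $[v,v+h]$. If $\mathcal G$ fails, then $\mathrm{osc}[0,v]\ge1/4$. Put $\tau_l=v2^{-l}$. Since $\sum_{l\ge0}2^{-l/4}/32<1/4$, one of the events
$$E_l=\big\{\mathrm{osc}[v-\tau_l,v-\tau_{l+1}]>2^{-l/4}/32\big\},\qquad l\ge0,$$
must then occur. By (2.1) and $2^l\le1/\tau_l$, we have $\mathbb P(E_l)\le C_r\tau_l^{r/4}$ for every $r\ge1$.

Given $\mathcal F_{v-\tau_{l+1}}$, the density of $Z_v$ on $B_{1/2}$ is at most $C\tau_l^{-2d}$, by Lemma 2.4(a). By Lemma 2.6, the conditional probability of $A\cap E$ is at most $C\tau_l^{-2d}h^d$. With $r=4(q+2d)$ we obtain
$$\sum_{l\ge0}\mathbb P(E_l\cap A\cap E)\le C_qh^d\sum_{l\ge0}\tau_l^{\,q}\le C_qh^du^q .$$
This proves (4.4).

*Third step: checking (3.7).* The $\ell_j$ are functions of the path alone, so $\mathbb E[\omega_j^r\mid Z]=\ell_j^{(2d+3)(r-1)}$. In particular $\mathbb E[\omega_j\mid Z]=1$.

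Let $k$ run over the nonzero elements of the chain $j,j^-,(j^-)^-,\dots$ The lags $u_k$ are distinct elements of $\mathcal U$, and $u_k\le t_j-t_{k^-}\le\min(2u_k,1)$. Moreover
$$\ell_j^q\le1+\sum_kD_{u_k}(U_{k^-})^q .$$
By stationarity, (2.7), (4.4) and (4.3), we get $\mathbb E[\ell_j^q\,\mathbf 1_{\{U_j\in B_{\sqrt h}\}}]\le C_qh^d$ for every $q\ge1$. Since $K_h\le Ch^{-d}\mathbf 1_{B_{\sqrt h}}$, this gives (3.7).

Now $v_n\asymp1/(nh_n^d)$, and (c) follows from Proposition 3.8. For (b), we have $v_n\asymp h_n^s$ and $1/(nh_n^{d+1/2})\le Ch_n^{s-1/2}\le Ch_n^{s/2}$. □

## 5. Optimality of the rates and comments.

### 5.1. Lower bounds.

**Theorem 5.1.** *Let $s>1$. There are $M_0$ and $c>0$, depending only on $d,s,z_0$, such that the following holds for $M\ge M_0$ and $n\ge1$. The suprema are over the stationary models satisfying $\mathcal H(s,M)$ with $\sigma=Id$, and estimators may be randomized.*

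*(a) For all deterministic times $0\le t_1<\dots<t_n$ and every estimator $\check b$ based on $Z_{t_1},\dots,Z_{t_n}$,*
$$\sup\,\mathbb E\big[|\check b-b(z_0)|\wedge1\big]\ge c\,n^{-s/(2s+2d+2)} .$$

*(b) For every estimator $\check b$ based on $(Z_t)_{0\le t\le n}$,*
$$\sup\,\mathbb E\big[|\check b-b(z_0)|\wedge1\big]\ge c\,n^{-s/(2s+2d)} .$$

**Remark 5.2.** The proof uses the two drifts $-x-y$ and $-x-y+g\,\mathbf e$, where $\mathbf e$ is the first basis vector of $\mathbb R^d$ and $g$ is smooth with small support around $z_0$. If $y_0\ne0$, the second drift has the form $-c(x,y)y-\nabla V(x)$, with $V=|x|^2/2$ and $c=Id-g\,\mathbf e\,y^\top/|y|^2$. So, for $y_0\neq0$, the theorem also holds within the damping Hamiltonian systems satisfying both $\mathcal H_1$ and $\mathcal H(s,M)$. ♢

*Proof.* In this proof, constants depend only on $d,s,z_0$, and $\delta>0$ is small. We write $\partial=\partial/\partial y^1$, and KL for the Kullback–Leibler divergence.

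*First step: the two models.* Model $0$ has drift $b_0=-x-y$ and invariant density $p_0=\pi^{-d}e^{-|z|^2}$. Its Fokker–Planck operator is
$$L^*f=-y\cdot\nabla_xf+\nabla_y\cdot\big((x+y)f\big)+\tfrac12\Delta_yf .$$
It satisfies $\partial L^*-L^*\partial=\partial-\partial_{x^1}$.

Choose a smooth $\Psi$, compactly supported in the unit ball, with $\partial^3\Delta_y\Psi(0)\ne0$. Put $F=\delta^{s+5}\Psi((\cdot-z_0)/\delta)$ and
$$\phi=\partial^4F,\qquad \Gamma=\partial L^*F-4(\partial-\partial_{x^1})F,\qquad J=\partial^2\Gamma .$$
The commutation relation gives $L^*\phi=\partial J$. Model $1$ is defined by
$$p_1=p_0+\phi,\qquad g=J/p_1,\qquad b_1=b_0+g\,\mathbf e .$$
The functions $\phi,\Gamma,J,g$ are supported in $B_\delta$, and
$$|\phi|\le C\delta^{s+1},\qquad|\Gamma|\le C\delta^{s+2},\qquad|D^kg|\le C_k\delta^{s-k},\qquad|g(z_0)|\ge c\,\delta^s . \tag{5.3}$$
The last bound holds because $J(z_0)=\frac12\delta^s\,\partial^3\Delta_y\Psi(0)+O(\delta^{s+1})$.

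In particular $\|g\|_{C^s}\le C$, and $p_1$ is a probability density with $p_0/2\le p_1\le2p_0$. It solves the stationary equation $L^*p_1-\partial(gp_1)=0$. All derivatives of $b_1$ are bounded, so the semigroup of model $1$ maps $C_c^\infty$ into $C_b^2$. Integration by parts against the Schwartz function $p_1$ then shows that $p_1$ is invariant.

For $k=0,1$, we denote by $\mu_k$ the invariant law and by $P_t^k$ the transition kernel of model $k$.

*Second step: uniform mixing.* Let $\theta:[0,t]\to\mathbb R^d$ be a polynomial with $(\theta,\dot\theta)(0)=z'-z$ and $(\theta,\dot\theta)(t)=0$. If $Z$ starts at $z$, then $Z'=Z+(\theta,\dot\theta)$ starts at $z'$ and ends at $Z_t$. It solves the same equation with the extra drift $\ddot\theta+b_k(Z)-b_k(Z')$. By Girsanov's theorem,
$$\mathrm{KL}\big(P_t^k(z,\cdot)\,|\,P_t^k(z',\cdot)\big)\le C\int_0^t\big(|\theta|^2+|\dot\theta|^2+|\ddot\theta|^2\big)dr . \tag{5.4}$$
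Couplings of this kind are used by Guillin and Wang (2012). Taking $t=1$ and $\theta$ cubic, Pinsker's inequality gives $\|P_1^k(z,\cdot)-P_1^k(z',\cdot)\|_{TV}\le C|z-z'|$.

The linear map $\mathsf A(x,y)=(y,-x-y)$ satisfies $|e^{t\mathsf A}|\le Ce^{-t/2}$. The Lipschitz constant of $g$ is $O(\delta^{s-1})$, which is small. By Gronwall's lemma, two solutions driven by the same $W$ are at distance at most $Ce^{-t/4}|z-z'|$ at time $t$. Hence
$$\int\|P_t^k(z,\cdot)-\mu_k\|_{TV}\,\mu_k(dz)\le Ce^{-t/4}. \tag{5.5}$$
Both models therefore satisfy $\mathcal H(s,M)$ for $M\ge M_0$, with $M_0$ independent of $\delta$.

*Third step: Gaussian estimates.* Let $q_t(z,\cdot)$ be the density of $P_t^0(z,\cdot)=\mathcal N(e^{t\mathsf A}z,\mathsf C_t)$. Put $I(t)=|\mathsf C_t^{-1/2}e^{t\mathsf A}(0,\mathbf e)|^2$. With $\partial$ acting on $z$, the norms of the Hermite polynomials give
$$\int\frac{(\partial^jq_t(z,z'))^2}{q_t(z,z')}\,dz'=j!\,I(t)^j . \tag{5.6}$$

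Now $I(t)/2$ is the left side of (5.4) for $k=0$ and $z'-z=(0,\mathbf e)$. The choice $\theta(r)=r(1-r/t)^2\mathbf e$ gives $I(t)\le C/t$ for $t\le1$. For $t\ge1$ we have $\mathsf C_t\ge\mathsf C_1>0$, so $I(t)\le Ce^{-t}$. Consequently
$$\int_{\delta^2}^\infty I(t)^{3/2}dt\le C/\delta . \tag{5.7}$$

Let $S(x,y)=(x,-y)$. Since $S\mathsf AS=\mathsf A^\top$, in the stationary model $0$ the density of $Z_0$ given $Z_u=z$ is $\check q_u(z,z')=q_u(Sz,Sz')$. Thus (5.6) also holds for $\check q$.

*Fourth step: the information in one transition.* We show that
$$\int\chi^2\big(P_t^1(z,\cdot)\,|\,P_t^0(z,\cdot)\big)\,\mu_0(dz)\le C\delta^{2s+2d+2}\qquad\text{for all }0<t\le\log^2(1/\delta). \tag{5.8}$$
Work in the stationary model $0$. Let $\mathcal E$ be the stochastic exponential of $\int g(Z_u)\,dW_u^1$. By Girsanov's theorem, the left side of (5.8) is $\|\mathbb E[\mathcal E_t-1\mid Z_0,Z_t]\|_2^2$. With $g_0=J/p_0$,
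$$\mathcal E_t-1=\int_0^tg_0(Z_u)\,dW^1_u+\int_0^t(g-g_0)(Z_u)\,dW^1_u+\int_0^t(\mathcal E_u-1)g(Z_u)\,dW^1_u .$$

By (5.3), $|g-g_0|\le C\delta^{2s+1}\mathbf 1_{B_\delta}$. So the second integral has second moment at most $Ct\,\delta^{4s+2+2d}$.

In our range of $t$, the Burkholder–Davis–Gundy inequality gives $\|\mathcal E_u-1\|_{2r}\le C_r\delta^s\sqrt u$. By Hölder's inequality, the third integral has second moment at most $C_rt^2\delta^{4s+2d-2d/r}$. Fix $r>1$ with $d/r<s-1$. Both bounds are then $O(\delta^{2s+2d+2})$.

In the first integral, the part where $\min(u,t-u)\le\delta^2$ has second moment at most $C\delta^2\delta^{2s+2d}$. If $t\le2\delta^2$, we are done. Otherwise it remains to study
$$\Xi=\int_{\delta^2}^{t-\delta^2}g_0(Z_u)\,dW_u^1 .$$

Let $f=f(Z_0,Z_t)$ be bounded. Apply Itô's formula to the martingale $\mathbb E[f\mid\mathcal F_u]=\int f(Z_0,z'')q_{t-u}(Z_u,z'')\,dz''$. Since $g_0p_0=J$, we get
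$$\mathbb E[f\,\Xi]=\int_{\delta^2}^{t-\delta^2}du\iiint f(z',z'')\,J(z)\,\check q_u(z,z')\,\partial q_{t-u}(z,z'')\,dz\,dz'\,dz'' .$$
Use $J=\partial^2\Gamma$ and integrate by parts twice in $z$. This gives
$$\mathbb E[f\,\Xi]=\sum_{j=0}^2\binom2j\int_{\delta^2}^{t-\delta^2}\mathbb E\Big[f\;\frac{\Gamma}{p_0}(Z_u)\;\frac{\partial^j\check q_u}{\check q_u}(Z_u,Z_0)\;\frac{\partial^{3-j}q_{t-u}}{q_{t-u}}(Z_u,Z_t)\Big]du .$$
Given $Z_u$, the variables $Z_0$ and $Z_t$ are independent. The Cauchy–Schwarz inequality, (5.6) and (5.7) therefore give
$$|\mathbb E[f\,\Xi]|\le C\|f\|_2\,\Big\|\frac\Gamma{p_0}\Big\|_{\mathbb L^2(\mu_0)}\int_{\delta^2}^{t-\delta^2}\big(I(u)^{3/2}+I(t-u)^{3/2}\big)du\le C\|f\|_2\,\delta^{s+2+d}\,\delta^{-1}.$$
Hence $\|\mathbb E[\Xi\mid Z_0,Z_t]\|_2\le C\delta^{s+d+1}$, and (5.8) is proved.

*Fifth step: conclusion.* For (a), let $\mathbb P_k$ be the law of the observations in model $k$. Cut the sequence of times at every gap longer than $\log^2(1/\delta)$. Let $\mathbb Q_k$ be the product of the laws of the resulting segments. By the Markov property and (5.5),
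$$\|\mathbb P_k-\mathbb Q_k\|_{TV}\le Cn\,e^{-\frac14\log^2(1/\delta)} .$$
We have $\mathrm{KL}(\mu_1|\mu_0)\le\int\phi^2/p_0\le C\delta^{2s+2d+2}$. The chain rule, the inequalities $\mathrm{KL}\le\chi^2$ and $p_1\le2p_0$, and (5.8) then give
$$\mathrm{KL}(\mathbb Q_1|\mathbb Q_0)\le Cn\,\delta^{2s+2d+2}.$$
Take $\delta=c_0n^{-1/(2s+2d+2)}$ with $c_0$ small. Then $\|\mathbb P_1-\mathbb P_0\|_{TV}\le1/2$, whatever the times. By Le Cam's two-point inequality, the larger of the two risks is at least
$$\tfrac12\,(|g(z_0)|\wedge1)\,\big(1-\|\mathbb P_1-\mathbb P_0\|_{TV}\big)\ge c\,\delta^s .$$

For (b), the divergence between the laws of the paths is $\mathrm{KL}(\mu_1|\mu_0)+\frac n2\int g^2d\mu_1\le Cn\delta^{2s+2d}$. Take $\delta=c_0n^{-1/(2s+2d)}$ and conclude in the same way. □

### 5.2. Comparison with earlier work.

The closest work is CLP, from which we take the bursts and the statistics (1.2). It builds on the non-recursive estimators of Cattiaux et al. (2014-a, 2014-b). For continuous observations, Dexheimer and Strauch (2022) prove a sup-norm upper bound for the drift, whose exponent in the isotropic case is $s/(2s+2d)$. Theorem 4.1 reaches this exponent at a point with $O(n)$ positions on average. Theorem 5.1(a) shows that $O(n)$ deterministic times cannot reach it.

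The additional $2$ in $2s+2d+2$ resembles the ill-posedness found by Gobet, Hoffmann and Reiß (2004) for scalar diffusions observed at a fixed step. Here it holds for all deterministic times. Sequential choice of observation times was studied, for a scalar parameter, by Javeed and Hooker (2020).

Several of our tools have a history.

* Cancelling bias by signed combinations is Richardson extrapolation. It was applied to kernel estimators by Schucany and Sommers (1977), to the sampling step of a diffusion by Stanton (1997), and to invariant densities under noisy observation by Maillet and Szymanski (2024).
* The weights $\omega_j$ are those of Horvitz and Thompson (1952). Randomizing a truncation level to remove bias is also the principle of Rhee and Glynn (2015).
* In Section 5.1, prescribing the invariant density and then solving for the drift follows Delattre, Gloter and Yoshida (2022).

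Our results are pointwise, assume a constant $\sigma$ and a stationary start, and do not adapt to an unknown $s$. We have not optimized the constants $\Sigma_k$, which may be large. The optimality of the sequential rule is proved for a time horizon of order $n$.

## 6. Estimation of the diffusion matrix.

It remains to check that the longer bursts still give the rate $\sqrt n$ for $a$. Let $\mathcal N_{d,d}$ be a symmetric random matrix whose entries $(k,l)$, $k\ge l$, are independent centred Gaussian variables, with variance $2$ on the diagonal and $1$ elsewhere.

**Theorem 6.1.** *Assume $\mathcal H(s,M)$ and the stationary regime. For every $\beta\in(0,1)$, $\hat a_n\to a$ in probability. If $\beta>\frac1{s+1}$, then*
$$\sqrt n\,(\hat a_n-a)\xrightarrow{\ \mathcal D\ }\frac{\sqrt{\Sigma_0\,\mu(\psi^2)}}{\mu(\psi)}\;\sigma\,\mathcal N_{d,d}\,\sigma .$$

**Remark 6.2.** CLP require $\beta>1/2$. Under $\mathcal H_1$ we may take any $\beta\in(0,1)$, at the price of a larger limiting variance. Consistency alone is enough to turn Theorems 3.5(a) and 4.1(c) into asymptotic confidence regions for $b(z_0)$. ♢

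*Proof.* Write $\bar b_i,G_i$ for the quantities (2.3) of the burst starting at $i$. Then $\frac32h_iR_iR_i^\top-a=Q_i+Q_i'$, where
$$Q_i=\sigma\big(\tfrac32G_iG_i^\top-Id\big)\sigma,\qquad Q_i'=\tfrac32\sqrt{h_i}\,\Big(\bar b_i(\sigma G_i)^\top+\sigma G_i\bar b_i^\top+\sqrt{h_i}\,\bar b_i\bar b_i^\top\Big).$$
By (2.1) and (2.2), in probability,
$$\langle\psi(U_i)\rangle_n\to\mu(\psi)>0,\qquad \frac1n\sum_{i\le n}w(i/n)^2\psi(U_i)^2\to\Sigma_0\,\mu(\psi^2).$$

The $Q_i$ are centred and identically distributed, with moments of all orders and the covariance of $\sigma\mathcal N_{d,d}\sigma$. Moreover $Q_i$ is independent of $\mathcal F_{i+h_i}$. By the martingale central limit theorem,
$$\sqrt n\,\langle\psi(U_i)Q_i\rangle_n\xrightarrow{\ \mathcal D\ }\sqrt{\Sigma_0\,\mu(\psi^2)}\;\sigma\mathcal N_{d,d}\sigma .$$

Next, $\|Q_i'\|_3\le C\sqrt{h_i}$. By (2.2) and (3.3), the variance of $\sqrt n\,\langle\psi(U_i)Q_i'\rangle_n$ is $O(h_n)$.

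For its mean, localize as in the first step of the proof of Lemma 3.1, which is possible because $\psi$ is supported in $B_{1/8}$. Then use (3.2) with $\zeta_0=0$, for each starting point $z\in B_{1/2}$. The vector $G=\int_2^3W'_r\,dr-\int_1^2W'_r\,dr$ does not depend on $\delta$ and is bounded by $2W^*$. So the localized version of $\psi(U)Q'$ is $\delta$ times a regular quantity, uniformly in $z$. Taking expectations and integrating against $\chi\mu$, we obtain
$$\mathbb E[\psi(U_i)Q_i']=\sum_{k=1}^{m+1}c_k''h_i^{k/2}+O\big(h_i^{(s+1)/2}\big),$$
with bounded coefficients independent of $i$.

Since $s+1\le m+2$, (3.3) gives $\mathbb E\langle\psi(U_i)Q_i'\rangle_n=O(h_n^{(s+1)/2}+1/n)$. This always tends to $0$, and it is $o(n^{-1/2})$ when $\beta(s+1)>1$. Slutsky's lemma gives both statements. □
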